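# ON THE SPECTRA OF PRODUCTS OF COMPLEMENTARY PROJECTIONS WHEN THE SPECTRUM OF THE SUM IS PRESCRIBED

Claude

*Autonomous unpublished manuscript*

**Abstract.** Parallel subspace correction is governed by a sum of orthogonal projections, and sequential subspace correction by a product. We consider any number of subspaces of a finite dimensional complex Hilbert space and any relaxation parameter in $(0,2)$. We determine exactly which numbers can be eigenvalues of the product when the eigenvalues of the sum, completed by zeros if the subspaces are dependent, are majorized by a given list. For linearly independent subspaces, we find the largest spectral radius of the product that is compatible with a given spectrum of the sum. In particular, among all Hermitian positive definite matrices with unit diagonal and prescribed eigenvalues, the spectral radius of the Gauss–Seidel or SOR iteration is largest at a circulant.

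**AMS(MOS):** 65F10, 65N55, 15A18, 15A42

**Keywords:** Orthogonal Projections, Schwarz Methods, Successive Overrelaxation, Circulant Matrices, Majorization.

## 1. Introduction.

A decomposition of a Hilbert space into subspaces gives rise to two iterative methods. The additive method treats the subspaces in parallel, and its convergence depends on the spectrum of the sum $S$ of the orthogonal projections onto them. The multiplicative method treats them in turn, and its error operator $E$ is a product. For two subspaces, Bjørstad and Mandel [2] described the spectrum of $S$ completely in terms of that of $E$. The relations of Young [13] and Varga [11] do the same for consistently ordered matrices. Without such structure, the spectrum of $S$ no longer determines that of $E$, and one asks how much it does determine.

Griebel and Oswald [6] bounded $\|E\|$ in terms of the extreme eigenvalues of $S$, with a loss logarithmic in the number of subspaces. Oswald [9] showed that such a loss can occur. Sharper estimates of this kind, with examples, are given in [10, 14]. For the unrelaxed method, Feshchenko [4] found the best bound on $\|E\|$ in terms of the smallest eigenvalue of $S$ for three subspaces, and to first order for more. The identity of Xu and Zikatanov [12] is exact, but requires more information than the spectrum of $S$.

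Here we use all eigenvalues of $S$ and obtain an exact answer. Suppose that the subspaces are linearly independent, that $S$ has eigenvalues $\lambda_1,\dots,\lambda_N$, and that $\omega\in(0,2)$ is the relaxation parameter. Then the largest possible spectral radius of $E$ is the largest value of $|z|^N$ such that

$$\frac1N\sum_{k=0}^{N-1}\frac{\nu_k}{1-ze^{2\pi ik/N}}=\frac1\omega$$

for some permutation $\nu$ of $\lambda$. It is attained by $N$ lines with a circulant Gram matrix. The bound also holds in real spaces, but the extremal examples are in general complex. For dependent subspaces we obtain an exact inclusion region for the eigenvalues, but no rate of convergence.

Section 2 describes the methods and reduces the problem to Gram matrices. Section 3 contains the main step, a theorem on nilpotent matrices whose Hermitian part has given eigenvalues. Section 4 derives the results on projections, and Section 5 gives a sharp bound that is independent of the number of subspaces.

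## 2. Additive and multiplicative algorithms.

Let $H$ be a finite dimensional complex Hilbert space, with inner product linear in the first argument. Let $V_1,\dots,V_n$, $n\ge2$, be nonzero subspaces that span $H$, and let $P_i$ be the orthogonal projection onto $V_i$. Fix $0<\omega<2$ and put

$$S=\sum_{i=1}^nP_i,\qquad E=(I-\omega P_n)\cdots(I-\omega P_1).$$

For example, let $K$ be a Hermitian positive definite matrix with $n\times n$ blocks. Take $(u,v)=v^*Ku$, and let $V_i$ be the $i$th coordinate block. Then $I-S$ is the block Jacobi matrix of $K$, and $E$ is its block SOR matrix. If instead the $V_i$ are spanned by the conjugated rows of a matrix of full column rank, $E$ describes the Kaczmarz method. The Schwarz and grid refinement methods of [2] are further examples.

Let $N=\sum\dim V_i$, and let $A:V_1\times\cdots\times V_n\to H$ be the map that adds the components. Then $S=AA^*$. We call the eigenvalues $\lambda_1\ge\dots\ge\lambda_N$ of $A^*A$ the *additive spectrum*. It consists of the eigenvalues of $S$ and $N-\dim H$ zeros, and its sum is $N$. All its entries are positive exactly when the subspaces are linearly independent.

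We write $\nu\prec\lambda$ if $\nu$ is majorized by $\lambda$, that is, if $\nu$ is a convex combination of permutations of $\lambda$. Equivalently, the two vectors have the same sum, and for each $m$ the sum of the $m$ largest entries of $\nu$ is at most that of $\lambda$; see [7].

The following lemma does for the product what Theorem 3.1 of [2] does for the sum.

**LEMMA 2.1.** *Let $\mu$ be an eigenvalue of $E$. Then $|\mu|<1$, and there are unit vectors $v_i\in V_i$ and $0\ne a\in\mathbf C^n$ such that*

$$\frac{U+\mu U^*}{1-\mu}\,a=\Big(\frac1\omega-\frac1{1-\mu}\Big)a, \tag{2.1}$$

*where $U$ is the strictly upper triangular part of the Gram matrix $g_{ij}=(v_j,v_i)$. Conversely, if each $V_i$ is spanned by a unit vector $v_i$ and (2.1) holds with $a\neq0$ and $\mu\ne1$, then $\mu$ is an eigenvalue of $E$.*

*Proof.* The factor $I-\omega P_i$ fixes $V_i^\perp$ and strictly shortens all other vectors. Since the $V_i$ span $H$, we have $|\mu|<1$.

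Let $Eu_0=\mu u_0$ with $u_0\neq0$, and write

$$u_i=(I-\omega P_i)u_{i-1}=u_{i-1}-a_iv_i$$

with unit vectors $v_i\in V_i$. Then $a_i=\omega(u_{i-1},v_i)$ and $(1-\mu)u_0=\sum a_jv_j$. Thus $a\ne0$ and

$$(1-\mu)u_{i-1}=\sum_{j\ge i}a_jv_j+\mu\sum_{j<i}a_jv_j .$$

Taking the inner product with $v_i$ gives (2.1).

Conversely, put $u_0=(1-\mu)^{-1}\sum a_jv_j$ and $u_i=u_{i-1}-a_iv_i$. Then (2.1) says that $a_i=\omega(u_{i-1},v_i)$, so $Eu_0=u_n=\mu u_0$. If $u_0$ were zero, all $a_i$ would vanish in succession. ∎

## 3. The spectra of triangular splittings.

Let $\eta=e^{2\pi i/n}$. For $\nu=(\nu_0,\dots,\nu_{n-1})\in\mathbf R^n$, define

$$c_m=\frac1n\sum_{k=0}^{n-1}\nu_k\eta^{km},\qquad
F_\nu(z)=\frac1n\sum_{k=0}^{n-1}\frac{\nu_k}{1-z\eta^k}=\frac{1}{1-z^n}\sum_{m=0}^{n-1}c_mz^m. \tag{3.1}$$

The matrix $G_\nu=(c_{j-i})$ is a Hermitian circulant with eigenvalues $\nu_k$, and every Hermitian circulant has this form. Replacing $z$ by $z\eta$ amounts to shifting $\nu$ cyclically. Note also that $F_{(1,\dots,1)}(z)=1/(1-z^n)$.

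**LEMMA 3.1.** *Let $\sum\nu_k=0$, let $U$ be the strictly upper triangular part of $G_\nu$, and let $z^n=\mu\ne1$. Then $(1,z,\dots,z^{n-1})^t$ is an eigenvector of $(U+\mu U^*)/(1-\mu)$ with eigenvalue $F_\nu(z)$. If $\mu\neq0$, all eigenvalues arise in this way from the $n$th roots of $\mu$.*

*Proof.* We have

$$\sum_{j>i}c_{j-i}z^j+\sum_{j<i}c_{j-i+n}z^{j+n}=z^i\sum_{m=1}^{n-1}c_mz^m .$$

For $\mu\ne0$, the $n$ eigenvectors form a nonsingular Vandermonde matrix. ∎

The main result of this section says that an arbitrary matrix produces no other eigenvalues than such circulants do. In the limiting case $|\mu|=1$, the matrix $U+\mu U^*$ is a multiple of a Hermitian one. Bounds for that case belong to the theory of triangular truncation; see Gohberg and Krein [5] and, for the role of circulants, Mathias [8]. We need $|\mu|<1$, where the matrix is not normal.

**THEOREM 3.2.** *Let $U$ be a nilpotent $n\times n$ matrix, and let $b\in\mathbf R^n$ list the eigenvalues of $U+U^*$. Let $0<|z|<1$ and $\mu=z^n$. Then every eigenvalue of $(U+\mu U^*)/(1-\mu)$ equals $F_\nu(z)$ for some $\nu\prec b$.*

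We prove this by solving an extremal problem. Put

$$\kappa=\frac{\mu}{1-\mu},\qquad B=U+U^*,\qquad M=\frac{U+\mu U^*}{1-\mu}=U+\kappa B .$$

Then $|\kappa|=|\mu|\,|1+\kappa|\neq0$ and $1+2\operatorname{Re}\kappa>0$. Fix $0\ne\gamma\in\mathbf C$ and a smooth real function $\varphi$ on $\mathbf R$ with $\inf\varphi''>0$. Consider

$$\Psi(U,h)=\operatorname{Re}(\gamma h)-\operatorname{tr}\varphi(B)$$

on the closed set of pairs in which $U$ is nilpotent and $h$ is an eigenvalue of $M$. Since $\operatorname{tr}B^2=2\operatorname{tr}U^*U$ and $h=O(\|U\|)$, the maximum of $\Psi$ is attained.

In the next four lemmas, $(U,h)$ is a maximizer with $h\neq0$. We write $xv^*$ for the operator $u\mapsto(u,v)x$, and $[\cdot,\cdot]$ for the commutator.

**LEMMA 3.3.** *There are vectors $x,v$ with $\|x\|=\|v\|>0$, $Mx=hx$ and $M^*v=\bar hv$, such that*

$$T=2\varphi'(B)-\frac{xv^*}{\kappa}-\frac{vx^*}{1+\bar\kappa} \tag{3.2}$$

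*commutes with $U$. Moreover, with $X=xv^*-vx^*$,*

$$2[\varphi'(B),U]=[B,X]. \tag{3.3}$$

*Proof.* Choose an orthonormal basis in which $U$ is strictly upper triangular, and an eigenvector $x$ of $M$ for $h$. Then $(U,x,h)$ is a local maximum of $\Psi$ among triples with $U$ strictly upper triangular that satisfy $(M-h)x=0$.

We first show that the real derivative of this constraint is onto. Otherwise some $w\ne0$ is orthogonal to its range with respect to $\operatorname{Re}(\cdot,\cdot)$. Varying $x$, $h$ and $U$ gives, respectively,

$$M^*w=\bar hw,\qquad (x,w)=0,\qquad (1+\kappa)x_k\bar w_j+\bar\kappa w_k\bar x_j=0\quad(k>j).$$

Thus $|x_k||w_j|=|\mu||x_j||w_k|$ for $k>j$. If $x_j=0\ne w_j$, this forces $x=0$. If $w_j=0\neq x_j$, it forces $w=0$. So $x$ and $w$ have the same support. On this support the numbers $q_j=|x_j/w_j|$ satisfy $q_k/q_j=|\mu|$ for all $k>j$, so it has at most two elements.

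The restrictions of $x$ and $w$ to their support are right and left eigenvectors of a principal submatrix of $M$. This submatrix has zero diagonal and order at most two, so its eigenvalue $h\ne0$ is simple. Hence $(x,w)\ne0$, a contradiction.

There is therefore a multiplier $w$ for which

$$\mathcal L=\operatorname{Re}(\gamma h)-\operatorname{tr}\varphi(B)+\operatorname{Re}\big((M-h)x,w\big) \tag{3.4}$$

is stationary. Stationarity means that $M^*w=\bar hw$, that $(x,w)=\gamma$, and that

$$2\varphi'(B)-(1+\kappa)xw^*-\bar\kappa wx^*\quad\text{is upper triangular.}$$

With $v=\bar\kappa(1+\bar\kappa)w\ne0$, this matrix is $T$. Scaling $x$ and $w$ by reciprocal positive numbers, we may assume that $\|x\|=\|v\|$.

Since $xv^*$ commutes with $M$, we have $[xv^*,U]=-\kappa[xv^*,B]$. Taking adjoints gives $[vx^*,U]=(1+\bar\kappa)[vx^*,B]$. Consequently,

$$[T,U]=2[\varphi'(B),U]+[X,B]=[\varphi'(B),U-U^*]+[X,B].$$

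The right side is Hermitian and the left side is strictly upper triangular, so both vanish. ∎

Let $\beta_k$ be the distinct eigenvalues of $B$, with spectral projections $\Pi_k$. From now on $x_k=\Pi_kx$ and $v_k=\Pi_kv$. Let $\mathcal K$ be the span of all $x_k$ and $v_k$, and put

$$m=\|x\|^2,\qquad \theta=\frac{1+2\operatorname{Re}\kappa}{m},\qquad D=\psi(B),\qquad \psi(t)=\frac{\varphi'(t)-\varphi'(0)}{t},$$

where $\psi(0)=\varphi''(0)$. Then $\theta>0$ and $D$ is positive definite.

**LEMMA 3.4.** *The subspace $\mathcal K$ reduces $U$, and $B$ does not vanish on it. There are a real number $s$ and a unitary operator $Z$ on $\mathcal K$, commuting with $B$, such that $v$ is cyclic for $Z$, $Zv=x$, and*

$$\tfrac12(Z+Z^*)-sI=\theta DB\quad\text{on }\mathcal K. \tag{3.5}$$

*Proof.* By (3.3), for $k\ne l$,

$$\Pi_kU\Pi_l=\alpha_{kl}\,\Pi_kX\Pi_l,\qquad
\alpha_{kl}=\alpha_{lk}=\frac{\beta_k-\beta_l}{2(\varphi'(\beta_k)-\varphi'(\beta_l))}>0. \tag{3.6}$$

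We also have

$$Ux=(h-\kappa B)x,\qquad U^*v=(\bar h-\bar\kappa B)v. \tag{3.7}$$

Let $U'=\sum\Pi_kU\Pi_k$. By (3.6), the range of $U-U'$ lies in $\mathcal K$. By (3.7), $Ux$ and $Uv=Bv-U^*v$ lie in $\mathcal K$. Hence so do $U'x_k=\Pi_kU'x$ and $U'v_k=\Pi_kU'v$. Thus $\mathcal K$ is invariant under $U$, and also under $U^*=B-U$. If $B$ vanished on $\mathcal K$, then $U$ would be skew-Hermitian and nilpotent there, hence zero. This would give $h=0$.

We shall use the following maximum principle twice. If finitely many real numbers $q_k$ satisfy $\sum_{l\ne k}W_{kl}(q_l-q_k)=0$ for every $k$, with all $W_{kl}>0$, then they are equal. Below, only indices with $x_k\ne0$ or $v_k\neq0$ are considered.

Put $p_k=(x_k,v_k)$. By (3.7), both $(Ux_k,v)$ and $(Ux,v_k)$ equal $(h-\kappa\beta_k)p_k$. Subtract them and use (3.6), noting that $(Xx_k,v_l)=p_kp_l-\|x_k\|^2\|v_l\|^2$. This gives

$$\sum_{l\ne k}\alpha_{kl}\big(\|x_l\|^2\|v_k\|^2-\|x_k\|^2\|v_l\|^2\big)=0 .$$

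With $d_k=\|x_k\|^2+\|v_k\|^2$ and $q_k=\|x_k\|^2/d_k$, the expression in parentheses is $d_kd_l(q_l-q_k)$. So $q_k$ is constant. Since $\|x\|=\|v\|$, we obtain

$$\|x_k\|^2=\|v_k\|^2=:m_k .$$

Next put $r_k=\operatorname{Re}p_k/m_k$. We have

$$\operatorname{Re}(Ux_k,x_k)=\tfrac12\beta_km_k,\qquad \operatorname{Re}(Xx_l,x_k)=m_km_l(r_l-r_k).$$

Computing $\operatorname{Re}(Ux,x_k)$ from (3.6) and from (3.7) therefore yields

$$\sum_{l\ne k}\alpha_{kl}m_km_l(r_l-r_k)=m_k\big(\operatorname{Re}h-\tfrac12\theta m\beta_k\big).$$

Summation over $k$ shows that $\operatorname{Re}h=\frac12\theta\sum m_l\beta_l$. The right side thus equals

$$\tfrac12\theta\sum_lm_km_l(\beta_l-\beta_k)=\theta\sum_{l\ne k}\alpha_{kl}m_km_l\big(\varphi'(\beta_l)-\varphi'(\beta_k)\big).$$

By the maximum principle, $r_k-\theta\varphi'(\beta_k)$ is constant. Hence $r_k-s=\theta\psi(\beta_k)\beta_k$ for some real $s$, and the $r_k$ are distinct.

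Define $Z$ on each space $\operatorname{span}\{x_k,v_k\}$ as follows. If $x_k$ is a multiple of $v_k$, let $Z$ be that multiple. Otherwise put

$$Zv_k=x_k,\qquad Zx_k=2r_kx_k-v_k .$$

This map is unitary, because $\|2r_kx_k-v_k\|^2=m_k$ and $(2r_kx_k-v_k,x_k)=p_k$. In both cases $Z+Z^*=2r_kI$ on this space, which proves (3.5). Since the $r_k$ are distinct, each $\Pi_k$ restricted to $\mathcal K$ is a polynomial in $Z$. Therefore $v$ is cyclic. ∎

The next step uses a contraction that differs from a unitary operator by rank one, a construction familiar from Clark [3].

**LEMMA 3.5.** *The space $\mathcal K$ has an orthonormal basis in which $B$ is circulant, $U$ is strictly upper triangular, and $T$ is upper triangular.*

*Proof.* All operators in this proof act on $\mathcal K$. Let

$$C=Z^*\Big(I-\frac{\theta}{1+\bar\kappa}xx^*\Big)=Z^*-\frac{\theta}{1+\bar\kappa}vx^*.$$

The factor in parentheses fixes $x^\perp$ and multiplies $x$ by $-\kappa/(1+\bar\kappa)$, a number of modulus $|\mu|$. So $C$ is an invertible contraction, $I-C^*C$ has rank one, and

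$$C^{-1}=Z-\frac\theta\kappa\,xv^*. \tag{3.8}$$

An eigenvector of $C$ with an eigenvalue of modulus one would be an eigenvector of $Z$ orthogonal to the cyclic vector $x$. Hence all eigenvalues $t$ of $C$ satisfy $0<|t|<1$.

By (3.2), (3.5) and (3.8), $C+C^{-1}-\theta T$ is a multiple of $I$. The map $t\mapsto t+1/t$ is one to one and holomorphic on the punctured unit disc. Thus $C$ is a function of $T$, and it commutes with $U$. The eigenspace of $C$ for $t$ is spanned by $(Z^*-t)^{-1}v$. Since $U$ is nilpotent and preserves this line,

$$U(Z^*-t)^{-1}v=0. \tag{3.9}$$

Suppose that $C$ has two distinct eigenvalues $t_1,t_2$, and let $f=(Z^*-t_1)^{-1}(Z^*-t_2)^{-1}v$. By (3.9), $Uf=UZ^*f=0$. Hence $(Bf,f)=(BZ^*f,f)=0$, and (3.5) gives $\theta(DBf,Bf)=0$. So $Bf=0$. But $f$ is cyclic for $Z$, which commutes with $B$. It follows that $B=0$, contrary to Lemma 3.4.

Thus $C$ has a single eigenvalue $t$. Put

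$$J=(C-t)(I-\bar tC)^{-1},\qquad W=(Z^*-t)(I-\bar tZ^*)^{-1}.$$

Then $J$ is nilpotent, $W$ is unitary, and $W-J$ has rank one. Moreover,

$$I-J^*J=(1-|t|^2)(I-tC^*)^{-1}(I-C^*C)(I-\bar tC)^{-1}$$

has rank one. Choose an orthonormal basis $e_1,\dots,e_d$ in which $J$ is strictly upper triangular. Since $Je_1=0$, we get $J^*J=I-e_1e_1^*$. The columns $Je_2,\dots,Je_d$ are therefore orthonormal. By induction, $Je_j$ is a unimodular multiple of $e_{j-1}$.

The hyperplane on which $W=J$ must be $e_1^\perp$, because $J$ preserves the length of no other vectors. Hence $We_1$ is a unimodular multiple of $e_d$. After a change of the phases of the $e_j$, the operator $W$ is a scalar multiple of the cyclic shift. Since $B$ commutes with $W$, it is circulant. Both $U$ and $T$ commute with $J$, so they preserve the spaces $\ker J^j=\operatorname{span}\{e_1,\dots,e_j\}$. Finally, $U$ has zero diagonal because it is nilpotent. ∎

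A smaller circulant bordered by zeros can satisfy all the first order conditions. The second variation excludes it.

**LEMMA 3.6.** *It holds that $\mathcal K=\mathbf C^n$.*

*Proof.* Suppose not. The restriction of $B$ to $\mathcal K^\perp$ has trace zero. If it were nonzero, replacing $U$ by zero on $\mathcal K^\perp$ would keep the eigenv $h$ and decrease $\operatorname{tr}\varphi(B)$, by strict convexity. So $B$ and $U$ vanish on $\mathcal K^\perp$.

Append an orthonormal basis of $\mathcal K^\perp$ to the basis from Lemma 3.5. In this basis $U$ is strictly upper triangular and $T$ is upper triangular. Hence (3.4) is again stationary, with the same multiplier. The derivative of the constraint is again onto, by the argument of Lemma 3.3. The second variation of $\mathcal L$ is therefore nonpositive in all directions that satisfy the linearized constraint.

Let $e$ be a basis vector in $\mathcal K^\perp$ and let $u\in\mathcal K$. One such direction is

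$$\delta U=ue^*,\qquad \delta x=\frac{\kappa\,(x,u)}{h}\,e,\qquad \delta h=0 .$$

By the divided difference formula for the derivative of a matrix function [1, Chapter V], the coefficient of $\varepsilon^2$ in $\operatorname{tr}\varphi\big(B+\varepsilon(ue^*+eu^*)\big)$ is $(Du,u)$. The last term of (3.4) contributes $\operatorname{Re}\big((x,u)(u,v)/h\big)$. Thus

$$Q=D-\frac{xv^*}{2h}-\frac{vx^*}{2\bar h}$$

is positive semidefinite on $\mathcal K$. Put

$$a=(D^{-1}x,x)=(D^{-1}v,v),\qquad q=(D^{-1}x,v).$$

The determinant formula for a perturbation of rank two gives, on $\mathcal K$,

$$\frac{\det Q}{\det D}=\frac{|q-2h|^2-a^2}{4|h|^2}.$$

We reach a contradiction by showing that $|q-2h|<a$.

Let $t$ be the eigenvalue of $C$, and let $g=(Z^*-t)^{-1}v$. Then $x=(I-tZ)g$. By (3.9), $Ug=0$, and so $(Bg,g)=0$. From $C^{-1}g=g/t$ and (3.8) we get $(g,v)=-\kappa/(\theta t)$. On the other hand,

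$$h(g,v)=(Mg,v)=\kappa(Bg,v)=\kappa(BZg,g).$$

Hence $h=-\theta t\,(BZg,g)$.

For a function $f(\zeta)$ on the unit circle, write $\langle f\rangle=(D^{-1}f(Z)g,g)$. This is a combination, with positive weights, of the values of $f$ at the eigenvalues of $Z$. There are at least two of these, since $Z$ has a cyclic vector and $\dim\mathcal K\ge2$. By (3.5),

$$\langle\operatorname{Re}\zeta-s\rangle=0,\qquad a=\langle f_1\rangle,\qquad q-2h=\langle f_2\rangle,$$

where, for $|\zeta|=1$,

$$\begin{aligned}
f_1(\zeta)&=|1-t\zeta|^2=1+|t|^2-2\operatorname{Re}(t\zeta),\\
f_2(\zeta)&=\zeta|1-t\zeta|^2+2t\zeta(\operatorname{Re}\zeta-s)=(1+|t|^2-2st)\zeta+t-\bar t .
\end{aligned}$$

The last expressions extend $f_1$ and $f_2$ to real affine functions on the plane. Therefore $\langle f_j\rangle=\langle1\rangle f_j(\zeta_0)$ with $\zeta_0=\langle\zeta\rangle/\langle1\rangle$.

Now $|\zeta_0|<1$ and $\operatorname{Re}\zeta_0=s$. So $\zeta_0$ is an interior point of the chord with the distinct endpoints $\zeta_\pm=s\pm i\sqrt{1-s^2}$. At these endpoints $f_2(\zeta_\pm)=\zeta_\pm f_1(\zeta_\pm)$ and $f_1(\zeta_\pm)>0$. The strict triangle inequality gives $|f_2(\zeta_0)|<f_1(\zeta_0)$, as required. ∎

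*Proof of Theorem 3.2.* Suppose that a nilpotent matrix $U_0$, with list $b$, gives an eigenvalue $h_0$ outside the compact convex set $\{F_\nu(z):\nu\prec b\}$. Then for some $\gamma\neq0$,

$$\operatorname{Re}(\gamma h_0)>\max_{\nu\prec b}\operatorname{Re}\big(\gamma F_\nu(z)\big)=\sum_kb_ky_k .$$

Here the $b_k$ are in increasing order, and the $y_k$ are the numbers $\frac1n\operatorname{Re}\big(\gamma/(1-z\eta^j)\big)$ in increasing order.

Choose a convex piecewise linear function $\varphi_0$ that has $y_k$ as a subgradient at $b_k$, for every $k$. Convolve it with a narrow, even, nonnegative mollifier and add a small multiple of $t^2$. We obtain a smooth $\varphi\ge\varphi_0$ with $\inf\varphi''>0$ and

$$\Psi(U_0,h_0)>\sum_k\big(b_ky_k-\varphi_0(b_k)\big)\ge\sum_k\sup_t\big(ty_k-\varphi(t)\big).$$

Consequently, a maximizer $(U,h)$ of $\Psi$ satisfies

$$\Psi(U,h)>\operatorname{Re}\big(\gamma F_\nu(z)\big)-\sum_k\varphi(\nu_k)\qquad\text{for all }\nu\in\mathbf R^n. \tag{3.10}$$

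Taking $\nu=0$ and using $\operatorname{tr}\varphi(B)\ge n\varphi(0)$, we see that $h\ne0$. By Lemmas 3.5 and 3.6, in some orthonormal basis $U$ is the strictly upper triangular part of a Hermitian circulant of order $n$ with zero diagonal. By Lemma 3.1, $h=F_\nu(z)$ for an ordering $\nu$ of the eigenvalues of $B$. This contradicts (3.10). ∎

## 4. The spectra of products of projections.

Let $\lambda_1\ge\dots\ge\lambda_N\ge0$ have sum $N$, and let $2\le n\le N$. For $0\le m\le n$, put

$$s_m=\min\Big\{\sum_{j=1}^m\lambda_j,\ \ n-\sum_{j=N-n+m+1}^N\lambda_j\Big\}.$$

This sequence is concave, with $s_0=0$ and $s_n=n$. Define the *reduced list* $\lambda^{(n)}\in\mathbf R^n$ by $\lambda^{(n)}_m=s_m-s_{m-1}$. Its entries are nonincreasing and satisfy $\lambda_{N-n+m}\le\lambda^{(n)}_m\le\lambda_m$. When all subspaces are lines, $n=N$ and $\lambda^{(n)}=\lambda$.

**THEOREM 4.1.** *Consider all families of $n$ subspaces, independent or not, whose additive spectrum has length $N$ and is majorized by $\lambda$. The union of the spectra of their operators $E$ is*

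$$\big\{z^n:\ |z|<1,\ F_\nu(z)=1/\omega\ \text{ for some }\nu\prec\lambda^{(n)}\big\}. \tag{4.1}$$

*Proof.* Let $\mu=z^n$ be an eigenvalue of $E$, and let $G=I+U+U^*$ be the Gram matrix from Lemma 2.1. It is a compression of $A^*A$ and has trace $n$. The sum of its $m$ largest eigenvalues is at most $\lambda_1+\dots+\lambda_m$. The sum of its $n-m$ smallest eigenvalues is at least the sum of the $n-m$ smallest $\lambda_j$. Its eigenvalues are therefore majorized by $\lambda^{(n)}$.

If $\mu\ne0$, then (2.1) and Theorem 3.2 give $\nu\prec\lambda^{(n)}$ with

$$\frac1\omega-\frac1{1-\mu}=F_{\nu-(1,\dots,1)}(z)=F_\nu(z)-\frac1{1-\mu}.$$

If $\mu=0$, then (2.1) forces $\omega=1$, and $F_\nu(0)=1$ for every $\nu\prec\lambda^{(n)}$.

Conversely, let $z$ and $\nu$ be as in (4.1). Then $G_\nu$ is the Gram matrix of $n$ unit vectors. By Lemmas 3.1 and 2.1, $z^n$ is an eigenvalue of $E$ for the lines that they span. Enlarge the space and the first line by $N-n$ orthogonal dimensions. The eigenvalue persists, and the additive spectrum becomes $(\nu,1,\dots,1)$.

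This list is majorized by $\lambda$ provided that

$$s_m+j\le\lambda_1+\dots+\lambda_{m+j},\qquad 0\le m\le n,\quad 0\le j\le N-n .$$

For $j=0$ and $j=N-n$, this holds by the definition of $s_m$. The other cases follow because the right side is concave in $j$. ∎

Thus $z^n$ belongs to (4.1) exactly when $1/\omega$ lies in the convex polygon

$$\Delta(z)=\{F_\nu(z):\nu\prec\lambda^{(n)}\}.$$

For independent subspaces, we now show that permutations suffice for finding the spectral radius. For $\nu$ with positive entries and sum $n$, let

$$p_\nu(z)=(1-z^n)\big(\omega F_\nu(z)-1\big)=z^n+\omega\sum_{m=1}^{n-1}c_mz^m+\omega-1, \tag{4.2}$$

and let $r(\nu)$ be the largest modulus of a zero of $p_\nu$. We have $r(\nu)<1$. Indeed, $p_\nu(\eta^{-k})=\omega\nu_k\neq0$, and $\operatorname{Re}F_\nu(z)\le\frac12<1/\omega$ at all other points with $|z|\ge1$.

The proof of the next lemma uses the comparison of phase velocities that underlies Rantzer's convex directions in robust stability [15].

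**LEMMA 4.2.** *Let $\nu'$ and $\nu''$ have positive entries and sum $n$, and differ only in two entries. Then $r(\nu)\le\max\{r(\nu'),r(\nu'')\}$ for all $\nu$ on the segment between them.*

*Proof.* Let the two entries have indices $k$ and $l$. Then $g=p_{\nu''}-p_{\nu'}$ is a nonzero multiple of

$$\frac{z(1-z^n)}{(1-z\eta^k)(1-z\eta^l)} .$$

It has one zero at the origin and $n-2$ zeros on the unit circle.

Take $\max\{r(\nu'),r(\nu'')\}<r<1$ and let $z=re^{i\tau}$. The derivative of $\arg(z-w)$ with respect to $\tau$ is $\operatorname{Re}\big(z/(z-w)\big)$. It exceeds $\frac12$ if $|w|<r$, and is less than $\frac12$ if $|w|>r$. So the arguments of $p_{\nu'}$ and $p_{\nu''}$ have derivatives greater than $n/2$, while that of $g$ has derivative at most $n/2$. With $f=p_{\nu'}/g$, the arguments of both $f$ and $f+1$ thus have positive derivatives.

Suppose that $p_{\nu'}+tg$ vanished at a point of this circle for some $0<t<1$. At that point $f=-t<0$, which forces $\operatorname{Im}(df/d\tau)<0$. But also $f+1>0$, which forces $\operatorname{Im}(df/d\tau)>0$. Hence no zero of the monic polynomial $p_{\nu'}+tg$ reaches the circle as $t$ goes from $0$ to $1$. ∎

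Call $\nu$ *cyclically unimodal* if each set $\{k:\nu_k\ge t\}$ consists of consecutive indices modulo $n$. For a positive list $\ell$ of length $n$ and sum $n$, define

$$R_\omega(\ell)=\max\{r(\nu)^n:\ \nu\text{ is a cyclically unimodal permutation of }\ell\}.$$

**THEOREM 4.3.** *Let $H=V_1\oplus\dots\oplus V_n$, and let $\lambda$ list the eigenvalues of $S$. Then*

$$\rho(E)\le R_\omega(\lambda^{(n)})\le R_\omega(\lambda). \tag{4.3}$$

*Conversely, let $\lambda$ be any positive list of length $N\ge n$ and sum $N$.*

*(i) The value $R_\omega(\lambda)$ is attained by $N$ independent lines whose Gram matrix is circulant and whose additive spectrum is exactly $\lambda$.*

*(ii) The value $R_\omega(\lambda^{(n)})$ is attained by $n$ independent subspaces whose additive spectrum is majorized by $\lambda$.*

*Proof.* Let $\ell=\lambda^{(n)}$. Every $\nu\prec\ell$ is reached from $\ell$ in finitely many steps, each of which replaces a vector by a convex combination of itself and the vector with two entries interchanged [7, Lemma 2.B.1]. By Lemma 4.2, the maximum of $r$ over the permutations of the current vector does not increase in such a step. Hence the maximum of $r(\nu)$ over $\nu\prec\ell$ is attained at a permutation $\nu$ of $\ell$.

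If this maximum is zero, every permutation attains it. Otherwise let $p_\nu(z)=0$ with $|z|=r(\nu)>0$. The point $1/\omega=F_\nu(z)$ cannot be interior to $\Delta(z)$. If it were, it would belong to $\Delta(z')$ for all $z'$ near $z$, including some with $|z'|>|z|$. So $\nu$ maximizes $\operatorname{Re}(\gamma F_\nu(z))$ over the permutations of $\ell$, for some $\gamma\ne0$.

By the rearrangement inequality, a line weakly separates the points $1/(1-z\eta^k)$ with $\nu_k\ge t$ from the remaining ones. All $n$ points lie on a circle in cyclic order. If the two groups were not consecutive, a chord of one group would cross a chord of the other, and all four endpoints would lie on the line. This is impossible, so $\nu$ is cyclically unimodal.

Therefore $R_\omega(\lambda^{(n)})$ is the largest modulus in the set (4.1). This proves the first inequality and (ii). The case $n=N$, with the Gram matrix $G_\nu$, gives (i). Splitting each subspace into orthogonal lines changes neither $S$ nor $E$. So the set (4.1) for $n$ is contained in that for $N$, which gives the second inequality. ∎

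**COROLLARY 4.4.** *Let $0<\omega<2$. Among all complex Hermitian positive definite matrices with unit diagonal and eigenvalues $\lambda$, the spectral radius of the SOR matrix has the maximum $R_\omega(\lambda)$, which is attained at a circulant. Moreover, $\lambda'\prec\lambda$ implies $R_\omega(\lambda')\le R_\omega(\lambda)$.*

For $n=2$ and $\nu=(1+c,1-c)$, the polynomial (4.2) is $z^2+\omega cz+\omega-1$. With $\mu=z^2$, we recover Young's relation

$$(\mu+\omega-1)^2=\omega^2c^2\mu ,$$

and, for $\omega=1$, the value $\rho(E)=c^2$ of [2, Corollary 4.7]. Shifting or reversing $\nu$ does not change $r(\nu)$. For three subspaces the bound thus comes from a single cubic.

It was asked in [2] whether a lower bound $c$ on $S$ implies, for independent subspaces, an upper bound that does not depend on $n$. The circulants $G_\nu$ realize every positive list with sum $n$, so for $0<c<1$ no upper bound below $n-(n-1)c$ is possible. In particular, the eigenvalues in Theorem 4.3(i) can be prescribed freely.

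For dependent subspaces, $\lambda^{(n)}$ has a zero entry and the set (4.1) accumulates at $1$. We do not know whether circulants maximize $\rho(E)$ when such an additive spectrum is prescribed exactly.

## 5. An application to coupling of low rank.

Suppose that the subspaces are independent and that only a few eigenvalues of $S$ differ from $1$. For block relaxation, this means that the matrix differs from its block diagonal by a matrix of low rank. Bounds that use only the extreme eigenvalues must deteriorate as the number of subspaces grows [9]. Theorem 4.3 gives a bound that does not, and identifies the best one.

**THEOREM 5.1.** *Let $\lambda_1,\dots,\lambda_m$ be positive numbers, different from $1$, with sum $m$. Consider all linearly independent families, with any number of subspaces and in any finite dimension, for which these are the eigenvalues of $S$ other than $1$. The supremum of $\rho(E)$ over these families is less than one. It equals the supremum of $e^{-\operatorname{Re}\zeta}$ over all distinct integers $k_1,\dots,k_m$ and all solutions with $\operatorname{Re}\zeta>0$ of*

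$$\frac1{1-e^{-\zeta}}+\sum_{j=1}^m\frac{\lambda_j-1}{\zeta+2\pi ik_j}=\frac1\omega. \tag{5.1}$$

*Proof.* Let $\rho_N=R_\omega(\lambda_1,\dots,\lambda_m,1,\dots,1)$, where the list has length $N$. By Theorem 4.3, this is the maximum of $\rho(E)$ in dimension $N$. It is positive, since $p_\nu(z)\ne z^N$ for nonconstant $\nu$. It is nondecreasing in $N$, since an orthogonal line can be added to any family. Let $\rho_\infty$ be its limit.

Place $\lambda_j$ at position $-k_j$ modulo $N$, and put $z=e^{-\zeta/N}$. The equation $F_\nu(z)=1/\omega$ becomes

$$\frac1{1-e^{-\zeta}}+\sum_{j=1}^m\frac{\lambda_j-1}{N\big(1-e^{-(\zeta+2\pi ik_j)/N}\big)}=\frac1\omega. \tag{5.2}$$

For fixed $k_j$, the left side converges to that of (5.1), locally uniformly in $\operatorname{Re}\zeta>0$, and the limit is not constant. By Hurwitz's theorem, $\rho_\infty\ge e^{-\operatorname{Re}\zeta}$ for every solution of (5.1) in this half plane.

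Conversely, choose for each $N$ a solution $\zeta_N$ of (5.2) with $e^{-\operatorname{Re}\zeta_N}=\rho_N$. After a cyclic shift, we may assume that $|\operatorname{Im}\zeta_N|\le\pi$ and $|k_j|\le N/2$. Along a subsequence, $\zeta_N\to\zeta$, and for each $j$ either $k_j$ is constant or $|k_j|\to\infty$. The terms of the second kind tend to zero.

If $\zeta$ were zero, the left side of (5.2) would be $c/\zeta_N+O(1)$, where $c>0$ is either $1$ or one of the $\lambda_j$. This is impossible. So $\zeta\ne0$, and $\zeta$ satisfies (5.1) with the terms of the second kind omitted. If $\operatorname{Re}\zeta$ were zero, the left side of that equation would have real part $\frac12\ne1/\omega$. Hence $\rho_\infty=e^{-\operatorname{Re}\zeta}<1$.

Finally, restore the omitted terms with large distinct integers $k_j$. By Hurwitz's theorem, (5.1) then has solutions arbitrarily close to $\zeta$. ∎
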